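\documentclass[12pt]{article}
\usepackage{amssymb,amsfonts,amsmath,amsthm}
\newcommand{\nn}{{\mathbb N}}
\newcommand{\veps}{\varepsilon}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assume}[theorem]{Assumption}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\title{On large deviations of random coefficient INAR(1) processes with light-tailed innovations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We study upper deviations of the partial sums of the random coefficient integer-valued autoregressive process. The innovations are assumed to have an exponential moment and to satisfy a mild regularity condition. The survival probability may have any law that has $1$ in its support without being concentrated there. We show that upper deviations from the law of large numbers then have subexponential probabilities, and we express their exact logarithmic asymptotics through the area of an explicit planar region. For Poisson innovations and Beta$(\alpha,b)$ coefficients, the average of $n$ observations exceeds its limit by $x>0$ with probability $\exp\{-(1+o(1))\sqrt{2bxn\log n\log\log n}\}$.
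\end{abstract}
{\em MSC2020:} 60F10, 60J80, 60K37, 62M10.\\
{\em Keywords:} INAR models, binomial thinning, branching processes, random environment, regeneration, large deviations.

\section{Introduction}
This paper is concerned with the RCINAR(1) process of Zheng, Basawa, and Datta \cite{zbd}. Its ingredients are two independent i.i.d. sequences, $\Phi=(\phi_n)_{n\geq 1}$ with values in $[0,1]$ and $(Z_n)_{n\geq 1}$ with values in $\{0,1,\ldots\}$, and an array $(B_{n,k})_{n,k\geq 1}$. Given both sequences, the $B_{n,k}$ are independent Bernoulli variables with means $\phi_n$. The process is defined by $X_0=0$ and
\begin{equation}
\label{model}
X_n=\phi_n\circ X_{n-1}+Z_n,\qquad\mbox{where}\quad \phi_n\circ x:=\sum_{k=1}^x B_{n,k}.
\end{equation}
Thus $X_n$ counts a population whose members survive step $n$ with a common random probability $\phi_n$ and are then joined by $Z_n$ immigrants. It is a branching process with immigration in a random environment, and also an integer-valued counterpart of the AR(1) recursion
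\begin{equation}
\label{ar}
Y_n=\phi_nY_{n-1}+Z_n,\qquad Y_0=0.
\end{equation}

Roitershtein and Zhong \cite{rz} studied \eqref{model} for regularly varying innovations. They cut the path into renewal epochs, showed that the total population $W_1$ of an epoch inherits the tail of $Z_1$, and obtained stable limit laws for $S_n=X_1+\cdots+X_n$. We ask what happens when there is no heavy tail to inherit. {\em If the innovations are light-tailed, how unlikely are large values of $W_1$ and $S_n$?}

If the $\phi_n$ are bounded away from $1$, then $S_n$ is dominated by a sum of $n$ i.i.d. variables with an exponential moment. This case excludes the usual choice of a Beta law for $\phi_n$. We show that, as soon as $1$ is in the support of $\phi_1$, the tail of $W_1$ is heavier than any exponential, even if $Z_n\equiv 1$. Under a mild regularity condition on $Z_1$, and none on $\phi_1$, Theorems~\ref{main} and~\ref{sums} give
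\[
\log P(W_1>t)\sim -J(t),\qquad \log P\bigl(S_n>n(\mu+x)\bigr)\sim -J(nx),\quad x>0.
\]
Here $\mu=\lim S_n/n$, and $J$ is the sublinear function defined in \eqref{J}. Theorem~\ref{sums} also describes the transition from Gaussian moderate deviations. The analogy with \eqref{ar}, which guides the heavy-tailed theory, can fail here: the same coefficients may produce exponentially small probabilities for \eqref{ar} and subexponential ones for \eqref{model}.

We conclude the introduction by describing the closest earlier work. For subcritical Galton--Watson processes with immigration, Yu, Wang, and Chen \cite{ywc} proved large deviation estimates at speed $n$ under Cram\'er's condition, and Guo and Hong \cite{gh} treated regularly varying offspring or immigration. In a random environment, power tails and the associated limit theorems and deviations are studied in \cite{bk,bd,kks,kevei}. They come from supercritical environments or from heavy-tailed immigration, and both are absent in our setting.

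Stretched exponential decay is known in two related models. Annealed slowdown of a random walk in a random environment with positive and zero drifts occurs at speed $n^{1/3}$ \cite{dpz,ppz}. The area under a light-tailed reflected random walk has deviations at speed $n^{1/2}$ \cite{bbrz,dm}. The second model is close to our special case $P(\phi_1=1)>0$. In general, however, the cost per step of maintaining a population of size $x$ grows with $x$, possibly in an irregular way, and no scaling limit is available. To the best of our knowledge, the asymptotics for \eqref{model} have not been obtained before, even for Beta coefficients.

Two ideas used below are classical. Expressing the cost of a rare excursion as an integral $\oint p\,dx$ is standard in Freidlin--Wentzell and WKB theory \cite{am,fw}. The competition between one large summand and a Gaussian fluctuation, and its analysis by truncation, go back to Nagaev \cite{nagaev}; see also \cite{bklp}.

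\section{Statement of results}
\label{results}
We first state the assumptions and define $J$. Theorem~\ref{main} deals with one renewal epoch and Theorem~\ref{sums} with the partial sums. Two corollaries evaluate $J$ for the common choices of the coefficients. These results are proved in Section~\ref{proofs}. Two complementary propositions are proved in the Appendix.

\paragraph{Assumptions on the coefficients.}
Put $q(k)=-\log P(Z_1\geq k)$.
\begin{assume}
\label{ass}
\mbox{}
\begin{itemize}
\item[(A1)] $P(\phi_1=1)<1$, and $P(\phi_1>1-\veps)>0$ for every $\veps>0$.
\item[(A2)] $P(Z_1=0)<1$, and $E[e^{pZ_1}]<\infty$ for some $p>0$.
\item[(A3)] Either $Z_1$ is bounded, or $q(k)/k$ is asymptotically equivalent to a non-decreasing sequence.
\end{itemize}
\end{assume}
Condition (A3) holds for Poisson laws, and whenever $q(k)/k$ has a finite positive limit, as it does for negative binomial laws.

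\paragraph{The rate function.}
For $p,x>0$ let
\[
\Lambda(p)=\log E[e^{pZ_1}],\qquad g(x)=-\log E[\phi_1^x],\qquad a(p)=1-e^{-p}.
\]
Set $\gamma=\sup\{p:\Lambda(p)<\infty\}\in(0,\infty]$ and $a(\infty)=1$. For integer $x$, the number $e^{-g(x)}$ is the probability that $x$ given individuals all survive one step. Under (A1), the function $g$ is positive, concave, and non-decreasing, and $g(x)/x$ decreases to zero. It is bounded if and only if $P(\phi_1=1)>0$.

For $s>0$, let $A(s)$ be the area of the bounded region
\[
R(s)=\bigl\{(x,p)\in(0,\infty)^2:\ \Lambda(p)+sx<g\bigl(a(p)x\bigr)\bigr\},
\]
and define
\begin{equation}
\label{J}
J(t)=\inf_{s>0}\,\{st+A(s)\},\qquad t\geq 0.
\end{equation}
The function $J$ is continuous, concave, and increasing, and $J(0)=0$. In particular, $J$ is subadditive and $J(t)/t$ is non-increasing. Moreover,
\begin{equation}
\label{Jsize}
\lim_{t\to\infty}J(t)/t=0\qquad\mbox{and}\qquad \liminf_{t\to\infty}J(t)/\sqrt t>0.
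\end{equation}
The first relation holds because every $A(s)$ is finite. For the second, take $p_0>0$ with $\Lambda(2p_0)\leq g(1)/2$. Then $R(s)$ contains all points with $1/a(p_0)<x<g(1)/(2s)$ and $p_0<p<2p_0$.

\paragraph{Total population of a renewal epoch.}
Following \cite{rz}, let $\nu_0=1$ and $\nu_n=\inf\{i>\nu_{n-1}:\phi_i\circ X_{i-1}=0\}$. The length, total population, and height of the $n$-th epoch are
\[
\sigma_n=\nu_n-\nu_{n-1},\qquad W_n=\sum_{\nu_{n-1}\leq i<\nu_n}X_i,\qquad H_n=\max_{\nu_{n-1}\leq i<\nu_n}X_i.
\]
We use three facts from \cite[Section~2]{rz}, all valid when $P(\phi_1=1)<1$ and $E[Z_1]<\infty$. The epochs are i.i.d.; $S_n/n\to\mu:=E[Z_1]/(1-E[\phi_1])$ a.s.; and there are $K_1,K_2>0$ such that
\begin{equation}
\label{sigma}
P(\sigma_1>t)\leq K_1e^{-K_2t},\qquad t>0.
\end{equation}

\begin{theorem}
\label{main}
Let Assumption~\ref{ass} hold. Then
\[
\lim_{t\to\infty}\frac{\log P(W_1>t)}{J(t)}=-1.
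\]
The upper bound, $\limsup\leq -1$, requires only (A1) and (A2).
\end{theorem}

The form of \eqref{J} has the following informal explanation. At a high level $x$, the cumulant generating function of one increment of the chain is close to $\Lambda(p)-g(a(p)x)$. If paths are weighted by $e^{sW_1}$, the tilts $p$ that balance the weight form the boundary of $R(s)$. An excursion climbs along the upper part of this boundary and returns along the lower part, and its net cost is the enclosed area.

Some condition such as (A3) is needed for the lower bound.
\begin{proposition}
\label{counter}
There are coefficients satisfying (A1) and (A2) for which $\liminf_{t\to\infty}\log P(W_1>t)/J(t)=-\infty$.
\end{proposition}

\paragraph{Deviations of the partial sums.}
Let $\xi_n=W_n-\mu\sigma_n$ and $v=E[\xi_1^2]/E[\sigma_1]$. By Theorem~\ref{main}, \eqref{Jsize}, and \eqref{sigma}, $\xi_1$ has all moments, and the law of large numbers gives $E[\xi_1]=0$. Also $v>0$, because with positive probability $\sigma_1=1$ and $W_1\leq E[Z_1]<\mu$. By the central limit theorem for regenerative sequences \cite[Section~VI.3]{asm}, $(S_n-n\mu)/\sqrt{vn}$ converges in law to a standard normal variable.

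\begin{theorem}
\label{sums}
Let Assumption~\ref{ass} hold. If $y_n/\sqrt n\to\infty$ and $J(y_n)/n\to 0$, then
\[
-\log P(S_n-n\mu>y_n)\sim I_n:=\min_{0\leq u\leq y_n}\Bigl\{J(u)+\frac{(y_n-u)^2}{2vn}\Bigr\}.
\]
In particular, $-\log P\bigl(S_n>n(\mu+x)\bigr)\sim J(nx)=o(n)$ for every $x>0$.
\end{theorem}

\paragraph{Explicit rates.}
Let $\Psi(u)=\int_0^\infty(u-\Lambda(p))^+\,dp$.
\begin{corollary}
\label{beta}
Let Assumption~\ref{ass} hold, together with one of the following:
\begin{itemize}
\item[(i)] $P(\phi_1=1)>0$. In this case put $g_t=-\log P(\phi_1=1)$.
\item[(ii)] $\log P(\phi_1>1-\veps)\sim b\log\veps$ as $\veps\to0$, with $b>0$. In this case put $g_t=\frac b2\log t$.
\end{itemize}
Then $J(t)\sim 2\sqrt{t\,\Psi(g_t)}$. Furthermore, with $h_t=g_t\sqrt{t/\Psi(g_t)}$,
\[
\lim_{t\to\infty}P\bigl(|H_1/h_t-1|>\veps\ \big|\ W_1>t\bigr)=0\qquad\mbox{for all }\veps>0.
\]
\end{corollary}
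Case (ii) includes the Beta$(\alpha,b)$ law, whose density is proportional to $u^{\alpha-1}(1-u)^{b-1}$. In case (ii) the corollary gives
\begin{equation}
\label{table}
J(t)\sim
\begin{cases}
\sqrt{2b\,t\log t\,\log\log t}&\mbox{if $Z_1$ is Poisson},\\
\sqrt{2b\gamma\,t\log t}&\mbox{if $\gamma<\infty$},\\
b\sqrt{t/(2\bar z)}\,\log t&\mbox{if $Z_1$ is bounded, with maximal value $\bar z$}.
\end{cases}
\end{equation}
Neither the Poisson mean nor $\alpha$ appears in the first line. In that model, Theorem~\ref{sums} shows that the Gaussian regime ends at deviations of order $n^{2/3}(\log n\log\log n)^{1/3}$.

When $\phi_1$ has less mass near $1$, the power of $t$ changes as well.
\begin{corollary}
\label{power}
Let Assumption~\ref{ass} hold, and suppose that $g(x)\sim bx^\theta$ as $x\to\infty$, with $b>0$ and $\theta\in(0,1)$.
\begin{itemize}
\item[(a)] If $\gamma<\infty$, then, with $\kappa=\int_0^\gamma a(p)^{\theta/(1-\theta)}dp$,
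\[
J(t)\sim(2-\theta)\Bigl(\frac{\kappa}{1-\theta}\Bigr)^{\frac{1-\theta}{2-\theta}}(bt)^{\frac1{2-\theta}}.
\]
\item[(b)] If $Z_1$ is Poisson, the same formula holds with $\frac{\theta}{2-\theta}\log t$ in place of $\kappa$.
\item[(c)] If $Z_1$ is bounded with maximal value $\bar z$, then $J(t)\sim\frac{b}{(1+\theta)\bar z}(2\bar zt)^{(1+\theta)/2}$.
\end{itemize}
\end{corollary}

\paragraph{Comparison with AR(1) and with the quenched law.}
The subexponential behavior can disappear if either the thinning is replaced by its mean or the environment is frozen. Write $P_\Phi$ for the conditional law given $\Phi$.
\begin{proposition}
\label{compare}
Let Assumption~\ref{ass} hold.
\begin{itemize}
\item[(a)] If $Z_1$ is bounded and $(1-\phi_1)^{-1}$ has an exponential moment, then there is $K$ such that the solution of \eqref{ar} satisfies $P(Y_1+\cdots+Y_n>Kn)\leq e^{-n}$ for all $n$.
\item[(b)] If $Z_1$ is Poisson, then for every $x>0$, almost surely,
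\[
\limsup_{n\to\infty}n^{-1}\log P_\Phi\bigl(S_n>n(\mu+x)\bigr)<0.
\]
\end{itemize}
\end{proposition}
For instance, let $Z_n\equiv1$ and $P(\phi_1>1-\veps)=e^{1-1/\veps}$ for $\veps\in(0,1]$. Then part (a) applies. On the other hand $g(x)\sim2\sqrt x$, so the upper deviations of $S_n/n$ have speed $n^{3/4}$.

\section{Proof of the main results}
\label{proofs}
Throughout, $c>1$ is a fixed number that is sent to $1$ at the end of each argument. The letter $C$ denotes constants that may depend on $c$ and on the laws of $\phi_1$ and $Z_1$, but not on $t,s,m,n$. We write $P_x$ for the law of the chain started at $X_0=x$. We will repeatedly use the inequalities
\[
g(cx)\leq cg(x),\qquad a(p)\leq c\,a(p/c),\qquad \Lambda(cp)\geq c\Lambda(p),\qquad \Lambda(p)\geq pE[Z_1].
\]

Let $D_n$ be the number of zeros among $B_{1,1},\ldots,B_{1,n}$. Under $P_x$ we have $X_1-x=Z_1-D_x$.
\begin{lemma}
\label{deaths}
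Let (A1) hold.
\begin{itemize}
\item[(a)] $E[e^{-pD_n}]\geq e^{-g(a(p)n)}$ for all $p>0$ and $n\in\nn$.
\item[(b)] Given $c>1$ and $\delta>0$, for all large $n$ we have $E[e^{-pD_n}]\leq e^{-g(a(p)n)/c}$ for every $p\geq\delta$.
\end{itemize}
\end{lemma}
\begin{proof}
Write $a=a(p)$. Then $E[e^{-pD_n}]=E[(1-a+a\phi_1)^n]$, and (a) follows from $1-a+a\phi_1\geq\phi_1^a$.

For (b), fix $\theta\in(1/c,1)$, and choose $\eta>0$ such that $e^{-(1-u)}\leq u^\theta$ on $[1-\eta,1]$. Then
\[
E[e^{-pD_n}]\leq E[e^{-an(1-\phi_1)}]\leq e^{-\theta g(an)}+e^{-\eta an}.
\]
The ratio of the second term to the first tends to zero uniformly in $p\geq\delta$, while $(\theta-1/c)g(an)$ stays bounded away from zero.
\end{proof}

\subsection{Proof of Theorem~\ref{main}: the upper bound}
\label{upper}
Only (A1) and (A2) are used in this subsection. We fix the height $m$ of the epoch, choose the weight $s$ according to $m$, and construct one supermartingale for the ascent to $m$ and another for the descent.

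Let $G=g$ if $g$ is unbounded, and let $G$ be the constant $g(\infty)$ otherwise. Then $G\geq g$, and $G$ is concave, non-decreasing, and $o(x)$. Since $G(x)/g(x)\to1$, Lemma~\ref{deaths}(b) holds with $G$ in place of $g$.

There are $0<p_1<p_2$ and $x_0>0$ such that
\begin{equation}
\label{strip}
\Lambda(cp)+c^{-3}G(a(\gamma)x)\leq G(a(p)x),\qquad p\in[p_1,p_2],\ x\geq x_0.
\end{equation}
Indeed, if $G$ is constant, it suffices to take $p_2$ small. If $G$ is unbounded, it suffices to have $cp_2<\gamma$ and $a(p_1)\geq c^{-2}a(\gamma)$. For this, take $p_1=\gamma/c^2$ when $\gamma<\infty$, and $p_1$ large when $\gamma=\infty$.

Put $\delta=\min\{p_1,(c-1)(p_2-p_1)/2\}$. For an integer $m\geq x_0$ define
\[
s=s_m=c^{-4}\,G(a(\gamma)m)/m
\]
and
\[
\Gamma(x)=\bigl\{p\geq\delta:\ \Lambda(cp)+csx\leq G(a(p)x)\bigr\},\qquad x_0\leq x\leq m.
\]
Note that $s_m\to0$. Since $G(x)/x$ is non-increasing,
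\begin{equation}
\label{sx}
csx\leq c^{-3}G(a(\gamma)x)\leq G(x),\qquad 0<x\leq m.
\end{equation}
By \eqref{strip}, the compact set $\Gamma(x)$ therefore contains $[p_1,p_2]$. Let $p_-(x)$ and $p_+(x)$ be its minimum and maximum. Set $p_\pm(x)=p_\pm(x_0)$ for $x<x_0$, and
\[
V_\pm(x)=\int_0^xp_\pm(u)\,du,\qquad 0\leq x\leq m.
\]

\begin{lemma}
\label{drift}
There are constants $\rho<1$, $x_1\geq x_0$, and $C_1$, independent of $m$, such that for $m\geq x_1$ and for both $V=V_+$ and $V=V_-$,
\[
E_x\bigl[e^{V(X_1)};X_1\leq m\bigr]\leq
\begin{cases}
\rho\,e^{V(x)-sx}&\mbox{if }x_1<x\leq m,\\
C_1&\mbox{if }0\leq x\leq x_1.
\end{cases}
\]
\end{lemma}
\begin{proof}
Write $p(\cdot)$ for the function $p_\pm$ that corresponds to $V$. We start with two estimates.

Choose $\eta\in(0,1)$ with $(1+\eta)/(1-\eta)\leq c^{1/2}$. If $|u-x|\leq\eta x$ and $p\in\Gamma(u)$, then
\[
\Lambda(p)+sx\leq\frac{\Lambda(p)+su}{1-\eta}\leq\frac{G(a(p)u)}{c(1-\eta)}\leq c^{-1/2}G(a(p)x).
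\]
Apply Lemma~\ref{deaths}(b) with $c^{1/4}$ in place of $c$, and put $\beta=c^{-1/4}-c^{-1/2}$. For large $x$ and all such $p$ we get
\begin{equation}
\label{small}
E_x\bigl[e^{p(X_1-x)+sx}\bigr]\leq e^{-\beta G(a(\delta)x)}.
\end{equation}

Next, let $0\leq x<y\leq m$ with $y\geq x_0$, and put $p^*=\sup_{x\leq u\leq y}p(u)\geq\delta$. Since $\Lambda$ is left-continuous, $\Lambda(cp^*)\leq G(y)$. Hence
\[
P_x(X_1=y)\leq P(Z_1\geq y-x)\leq e^{G(y)-cp^*(y-x)}.
\]
Since $V(y)-V(x)\leq p^*(y-x)$, it follows that
\begin{equation}
\label{big}
e^{V(y)-V(x)}P_x(X_1=y)\leq e^{G(y)-(c-1)\delta(y-x)}.
\end{equation}

Suppose that $G$ is constant. Then $p_-\equiv\delta$ and $p_+$ is non-increasing, so $V$ is concave. Thus $V(X_1)-V(x)\leq p(x)(X_1-x)$ on $\{X_1\leq m\}$, and the first claim follows from \eqref{small}.

Suppose that $G$ is unbounded. We split $E_x[e^{V(X_1)-V(x)+sx};X_1\leq m]$ into three parts.
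\begin{itemize}
\item On $\{|X_1-x|\leq\eta x\}$ we have $e^{V(X_1)-V(x)}\leq e^{p'(X_1-x)}+e^{p''(X_1-x)}$, where $p'$ and $p''$ are the infimum and supremum of $p(u)$ over $u\leq m$ with $|u-x|\leq\eta x$. By Fatou's lemma, \eqref{small} holds for $p'$ and $p''$. This part is at most $2e^{-\beta G(a(\delta)x)}$.
\item By \eqref{sx} and $p(\cdot)\geq\delta$, the event $\{X_1<(1-\eta)x\}$ contributes at most $e^{G(x)-\delta\eta x}$.
\item By \eqref{sx} and \eqref{big}, the event $\{X_1>(1+\eta)x\}$ contributes at most
\[
\sum_{y>x}\exp\Bigl\{2G(y)-\frac{(c-1)\delta\eta}{1+\eta}\,y\Bigr\}.
\]
\end{itemize}
None of the three bounds depends on $m$, and each tends to zero as $x\to\infty$. This proves the first claim.

The second claim follows from the bound $V(x_1)\leq x_1G(x_1)/E[Z_1]$ and from \eqref{big} summed over $y>x_1$.
\end{proof}

\begin{lemma}
\label{loop}
For all large $m$, $\ E[e^{s_mW_1};H_1=m]\leq Ce^{V_-(m)-V_+(m)}$.
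\end{lemma}
\begin{proof}
Let $\widehat X$ be the chain that is sent to a cemetery $\partial$ as soon as a thinning leaves no survivors. From every state $x\leq x_1$, this happens in one step with probability at least $\pi_0=E[(1-\phi_1)^{x_1}]>0$. Put $C_2=2(C_1+1)/\pi_0$, and define
\[
f_\pm(x)=e^{V_\pm(x)}+C_2\quad(0\leq x\leq m),\qquad f_\pm(x)=0\quad(x>m),\qquad f_\pm(\partial)=1.
\]
We claim that, for large $m$,
\begin{equation}
\label{super}
e^{sx}E_x\bigl[f_\pm(\widehat X_1)\bigr]\leq f_\pm(x),\qquad 0\leq x\leq m.
\end{equation}
For $x\leq x_1$, the left-hand side is at most
\[
e^{sx_1}\bigl(C_1+1+(1-\pi_0)C_2\bigr)=e^{sx_1}(1-\pi_0/2)C_2,
\]
which is less than $C_2$ for small $s$. For $x>x_1$, it is at most $\rho e^{V_\pm(x)}+C_2e^{sx}$. For small $s$, convexity gives
\[
C_2(e^{sx}-1)\leq C_2(s/\delta)e^{\delta x}\leq(1-\rho)e^{V_\pm(x)}.
\]
This proves \eqref{super}.

Consequently $\exp(s\sum_{i<n}\widehat X_i)f_\pm(\widehat X_n)$, stopped when $\widehat X$ leaves $\{0,\ldots,m\}$, is a non-negative supermartingale. On $\{H_1=m\}$, split the epoch at its first visit to $m$. By optional stopping with $f_+$, the part before this visit contributes at most
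\[
E[f_+(Z_1)]/f_+(m)\leq(C_1+C_2)e^{-V_+(m)}.
\]
The remaining part starts at $m$ and reaches $\partial$ without exceeding $m$. By optional stopping with $f_-$, it contributes at most $f_-(m)\leq(1+C_2)e^{V_-(m)}$. The strong Markov property allows us to multiply the two bounds.
\end{proof}

It remains to compare $\Delta_m=V_+(m)-V_-(m)$ with an area. Put
\[
r_m=c^5s_m=c\,G(a(\gamma)m)/m.
\]
For $x\geq m/c$ we have $G(a(\gamma)x)\leq r_mx$. Hence every $(x,p)\in R(r_m)$ has $x<m/c$. Its image $(x',p')=(cx,p/c)$ satisfies $x'<m$ and
\[
\Lambda(cp')+csx'=\Lambda(p)+c^2sx<g(a(p)x)\leq G(a(p')x').
\]
So one of the following holds: $x'<x_0$ and $p'\leq G(x_0)/E[Z_1]$; or $p'<\delta$; or $p'\in\Gamma(x')$. The map preserves area, and therefore
\[
A(r_m)\leq C+\delta m+\Delta_m.
\]
Also $\Delta_m\geq(p_2-p_1)m$, which gives $2\delta m\leq(c-1)\Delta_m$. Thus $A(r_m)+\delta m\leq C+c\Delta_m$. By Lemma~\ref{loop} and Chebyshev's inequality, there is $m_0$ such that for all $m>m_0$ and $t>0$,
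\begin{equation}
\label{joint}
P(W_1>t,\,H_1=m)\leq C\exp\bigl\{-c^{-5}\bigl(r_mt+A(r_m)\bigr)-\delta m/c\bigr\}.
\end{equation}
Summing over $m$, we obtain
\[
P(W_1>t)\leq Ce^{-c^{-5}J(t)}+P(\sigma_1>t/m_0).
\]
The last term is negligible by \eqref{sigma} and \eqref{Jsize}. Letting $c\downarrow1$ yields the upper bound. \qed

\subsection{Proof of Theorem~\ref{main}: the lower bound}
We use two ways of producing a large epoch. In the first, the population is built up gradually and protected from deaths. In the second, a single large wave of immigrants dies out slowly.

For $u>0$ let $\psi(u)=\sup\{p:\Lambda(p)\leq u\}$. This function is positive, finite, non-decreasing, and concave.

\begin{lemma}
\label{moves}
For every $u_0>0$ there is $K\geq1$ with the following property. For each $u\geq u_0$ there are integers $1\leq L\leq K$ and $1\leq\ell\leq Ku$ such that
\[
P(Z_1+\cdots+Z_L\geq\ell)\geq\exp\{Lu-c^3\psi(u)\ell\}.
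\]
\end{lemma}
\begin{proof}
For $\psi(u)<p<c\psi(u)$, convexity gives $\Lambda(c\psi(u))\geq c\psi(u)\Lambda(p)/p\geq c\psi(u)u/p$. Hence $\Lambda(c\psi(u))\geq cu$. Let $C_0=\sum_{\ell\geq0}e^{-(c^2-c)\psi(u_0)\ell}$. If $(c-1)Lu>\log C_0$, then some $\ell\geq1$ satisfies
\begin{equation}
\label{ell}
P(Z_1+\cdots+Z_L\geq\ell)\geq\exp\{Lu-c^2\psi(u)\ell\}.
\end{equation}
Otherwise, summing over $\ell$ would give $e^{cLu}\leq e^{L\Lambda(c\psi(u))}\leq C_0e^{Lu}$. It remains to control the sizes of $L$ and $\ell$.

If $(c-1)u\leq\log C_0$, apply \eqref{ell} at the point $u'\in[u,cu)$ of the form $u_0c^j$, and use $\psi(u')\leq c\psi(u)$. Only finitely many pairs $(L,\ell)$ are needed for this range of $u$.

If $(c-1)u>\log C_0$, take $L=1$. Then \eqref{ell} reads $u+q(\ell)\leq c^2\psi(u)\ell$. If $Z_1$ is bounded, so is $\ell$. Otherwise put $\ell'=\lceil K'u\rceil$, where $K'$ is a large constant. If $\ell>\ell'$, then (A3) gives
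\[
\frac{u+q(\ell')}{\ell'}\leq\frac1{K'}+c^{1/2}\,\frac{q(\ell)}{\ell}\leq\frac1{K'}+c^{5/2}\psi(u)\leq c^3\psi(u),
\]
and we replace $\ell$ by $\ell'$.
\end{proof}

Let $R_1(s)=\{(x,p)\in(0,\infty)^2:\Lambda(p)+sx<g(x)\}$. Its area is
\[
A_1(s)=\int_{\{x:\,g(x)>sx\}}\psi\bigl(g(x)-sx\bigr)\,dx.
\]

\begin{lemma}
\label{build}
For all $t>0$ and $s\in(0,1]$,
\[
-\log P(W_1>t)\leq c^4\bigl(st+A_1(s)\bigr)+C.
\]
\end{lemma}
\begin{proof}
Put $u_0=(1-1/c)g(1)$, and take $K$ from Lemma~\ref{moves}. Fix an integer $y_0\geq1$ such that $K^2g(cy)\leq(c-1)y$ for all $y\geq y_0$. Given $y_j$, let
\[
u_j=g(cy_j)-c^2sy_j.
\]
If $u_j\geq u_0$, let $(L_j,\ell_j)$ be the pair that Lemma~\ref{moves} provides for $u_j$. Otherwise let $(L_j,\ell_j)=(1,0)$. Set $y_{j+1}=y_j+\ell_j$. Then $\ell_j\leq(c-1)y_j/K$, and in particular $y_{j+1}\leq cy_j$.

Let $N$ be the first index with $\sum_{j\leq N}L_jy_j>t$. Then $y_N\leq y_0+(c-1)t/K$, so
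\begin{equation}
\label{over}
\sum_{j\leq N}L_jy_j\leq t+Ky_N\leq ct+Ky_0.
\end{equation}

Let $\mathcal E$ be the event that $Z_i\geq1$ and $B_{i,k}=1$ for all $i,k\leq y_0$. Divide the times after $y_0$ into consecutive blocks of lengths $L_0,L_1,\ldots$. Let $\mathcal E_j$ be the event that at least $\ell_j$ immigrants arrive during block $j$, and that $B_{i,k}=1$ for all $i$ in this block and all $k\leq y_{j+1}$. These events are independent, and $P(\mathcal E)$ is a positive constant.

On $\mathcal E_j$ we have $\phi_i\circ X_{i-1}\geq\min\{X_{i-1},y_{j+1}\}$ throughout block $j$. By induction, on $\mathcal E\cap\mathcal E_0\cap\cdots\cap\mathcal E_N$ the population is at least $y_j$ during block $j$ and at least $y_{j+1}$ at its end, and no regeneration occurs up to the end of block $N$. Hence $W_1>t$ on this event.

If $u_j\geq u_0$, then
\[
-\log P(\mathcal E_j)\leq L_jg(cy_j)-L_ju_j+c^3\ell_j\psi(u_j)=c^2sL_jy_j+c^3\ell_j\psi(u_j).
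\]
If $u_j<u_0$, then $g(y_j)\leq c^2sy_j+(1-1/c)g(y_j)$, and so
\[
-\log P(\mathcal E_j)=g(y_j)\leq c^3sy_j.
\]
Finally, $g(x)-sx\geq u_j$ for $x\in[cy_j,cy_{j+1}]$. Therefore $c\sum_{j:\,u_j\geq u_0}\ell_j\psi(u_j)\leq A_1(s)$. Adding the costs and using \eqref{over} completes the proof.
\end{proof}

Suppose now that $\gamma<\infty$. Then $q(k)/k\to\gamma$ by (A3). For the rest of this subsection put $\delta=(1-1/c)\gamma$, and let $A_2(s)$ be the area of
\[
R_2(s)=\{(x,p):\ x>0,\ \delta<p<\gamma,\ sx<g(a(p)x)\}.
\]

\begin{lemma}
\label{wave}
Suppose that $\gamma<\infty$ and $g$ is unbounded. Then there is $s_0>0$ such that for all $t>0$ and $s\in(0,s_0]$,
\[
-\log P(W_1>t)\leq c^3\bigl(st+A_2(s)\bigr).
\]
\end{lemma}
\begin{proof}
Let $M_n=\lceil(g(n)+1)/\delta\rceil$, which is $o(n)$. We first show that for all large $n$ and every $p\in[\delta,\gamma]$ there is an integer $1\leq d\leq M_n$ with
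\begin{equation}
\label{d}
P(D_n\leq d)\geq\exp\{pd-cg(a(p)n)\}.
\end{equation}
We have $E[e^{-pD_n};D_n\geq M_n]\leq\frac12e^{-g(n)}$. By Lemma~\ref{deaths}(a), some $k<M_n$ therefore satisfies
\[
P(D_n=k)\geq e^{pk-g(a(p)n)}/(2M_n).
\]
Take $d=k+1$. Since $g$ is unbounded, $\gamma+\log(2M_n)\leq(c-1)a(\delta)g(n)\leq(c-1)g(a(p)n)$ for large $n$. This proves \eqref{d}.

Let $x_s=\inf\{x>0:g(a(\delta)x)\leq sx\}$, and note that $x_s\to\infty$ as $s\to0$. For $x\geq x_s$ define
\[
p(x)=\max\{p\in[\delta,\gamma]:g(a(p)x)\leq sx\}.
\]
This function is non-decreasing, and
\begin{equation}
\label{A2}
A_2(s)=\frac{\gamma x_s}{c}+\int_{x_s}^\infty\bigl(\gamma-p(x)\bigr)\,dx.
\end{equation}

We construct the path backward in time. Put $y_0=\lceil x_s\rceil$. Given $y_j$, let $d_j$ be provided by \eqref{d} for $n=\lfloor cy_j\rfloor$ and $p=p(cy_j)$, and set $y_{j+1}=y_j+d_j$. For small $s$ we have $y_{j+1}\leq\lfloor cy_j\rfloor$ for all $j$. Consequently,
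\begin{equation}
\label{step}
1\geq P(D_{y_{j+1}}\leq d_j)\geq\exp\{p(cy_j)d_j-c^2sy_j\}.
\end{equation}

Let $N$ be the first index with $y_0+\cdots+y_N>t$. Require that $Z_1\geq y_N$ and that, for each $j<N$, at most $d_j$ of the variables $B_{N-j+1,k}$, $k\leq y_{j+1}$, vanish. Then at least $y_j$ individuals survive at time $N-j+1$, and so $W_1>t$. By independence and \eqref{step},
\begin{align*}
-\log P(W_1>t)&\leq\bigl(q(y_N)-\gamma y_N\bigr)+\gamma y_0+\sum_{j<N}\bigl(\gamma-p(cy_j)\bigr)d_j+c^2st\\
&\leq\bigl(q(y_N)-\gamma y_N\bigr)+\gamma+cA_2(s)+c^2st.
\end{align*}
The second line uses \eqref{A2} and the inequality $p(x)\leq p(cy_j)$ on $[y_j,y_{j+1}]$.

By \eqref{step}, $\delta d_j\leq c^2sy_j$. Hence $y_N\leq1+cA_2(s)/\gamma+c^2st/\delta$. As $s\to0$, we have $y_N\geq x_s\to\infty$ and $A_2(s)\to\infty$. It follows that $q(y_N)-\gamma y_N+\gamma=o(st+A_2(s))$ uniformly in $t$, and the lemma is proved.
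\end{proof}

To finish, we show that one of the two areas is always comparable with $A$. Recall that, for any fixed $x_*$, the parts of $R_1(s)$ and $R_2(s)$ with $x\leq x_*$ have areas bounded uniformly in $s$.

{\em Case 1: $\gamma<\infty$ and $g$ is unbounded.} Let $(x,p)\in R_2(c^2s)$, with $x$ so large that $\Lambda(\gamma/c)\leq(1-1/c)g(a(\delta)x)$. Then
\[
\Lambda(p/c)+csx<\Lambda(\gamma/c)+g(a(p)x)/c\leq g(a(p)x)\leq g\bigl(a(p/c)\,cx\bigr).
\]
Thus $(cx,p/c)\in R(s)$, and so $A_2(c^2s)\leq A(s)+C$.

{\em Case 2: $g$ is bounded or $\gamma=\infty$.} Put $\eta=1-1/c$. There is $p_0>0$ such that, for all large $x$,
\[
g(x)/c+\eta\Lambda(p_0)\leq g\bigl(a(\eta p_0)\,cx\bigr).
\]
If $g$ is bounded, any $p_0$ with $\Lambda(p_0)<g(\infty)$ will do. Otherwise $\gamma=\infty$, and we take $p_0$ with $c\,a(\eta p_0)\geq1$. For such $x$ and $(x,p)\in R_1(c^2s)$, put $(x',p')=(cx,\,p/c+\eta p_0)$. By the convexity of $\Lambda$,
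\[
\Lambda(p')+sx'\leq\frac{\Lambda(p)+c^2sx}{c}+\eta\Lambda(p_0)<\frac{g(x)}c+\eta\Lambda(p_0)\leq g(a(p')x').
\]
This map also preserves area, and so $A_1(c^2s)\leq A(s)+C$.

Now choose $s=s(t)$ with $st+A(s)\leq J(t)+1$. By \eqref{Jsize}, $s(t)\to0$. Apply Lemma~\ref{wave} in Case~1, or Lemma~\ref{build} in Case~2, with $c^2s$ in place of $s$. For large $t$ this gives
\[
-\log P(W_1>t)\leq c^6J(t)+C.
\]
Letting $c\downarrow1$ completes the proof of Theorem~\ref{main}. \qed

\subsection{Proof of Theorem~\ref{sums}}
Write $y=y_n$. We have
\[
\min\{J(y/2),\,y^2/(8vn)\}\leq I_n\leq J(y).
\]
Hence $I_n\to\infty$ and $I_n=o(\min\{y,n\})$. By Theorem~\ref{main},
\begin{equation}
\label{mom}
E\bigl[e^{\theta J(W_1)}\bigr]<\infty\qquad\mbox{for all }\theta<1.
\end{equation}

\begin{lemma}
\label{trunc}
There is $\lambda_0>0$ such that, whenever $w,z,T>0$ and $0<\lambda\leq\min\{\lambda_0,J(w)/w\}$,
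\[
P\Bigl(\exists\,k:\ \max_{i\leq k}W_i\leq w,\ \sum_{i\leq k}\sigma_i\leq T,\ \sum_{i\leq k}\xi_i>z\Bigr)\leq e^{-(\lambda z-\lambda^2vT/2)/c}.
\]
\end{lemma}
\begin{proof}
Let $U_i=(\lambda\xi_i-\lambda^2v\sigma_i/2)/c$ and $\widehat U_i=\min\{U_i,J(W_i)/c\}$. On $\{W_i\leq w\}$, concavity gives $\lambda W_i\leq J(W_i)$, and hence $\widehat U_i=U_i$.

As $\lambda\to0$, the variable $\lambda^{-2}(e^{\widehat U_1}-1-\widehat U_1)$ tends to $\xi_1^2/(2c^2)$. For $\lambda\leq1$ it is dominated by $(|\xi_1|+v\sigma_1)^2e^{J(W_1)/c}$, which is integrable by \eqref{mom} and H\"older's inequality. Since $E[\widehat U_1]\leq E[U_1]$, for small $\lambda$ we get
\[
E\bigl[e^{\widehat U_1}\bigr]\leq1-\frac{\lambda^2vE[\sigma_1]}{2}\Bigl(\frac1c-\frac1{c^2}+o(1)\Bigr)\leq1.
\]
The claim is now the maximal inequality for the supermartingale $\exp(\sum_{i\leq k}\widehat U_i)$.
\end{proof}

{\em Upper bound.} Put $y'=y/c$, $T=cn$, and
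\[
I'=\min_{0\leq u\leq y'}\Bigl\{J(u)+\frac{(y'-u)^2}{2vT}\Bigr\}\geq c^{-3}I_n.
\]
Fix $\veps>0$ with $1+\veps\leq c$ and $1-\mu\veps\geq1/c$. By \eqref{sigma}, the probability that one of $\sigma_1,\ldots,\sigma_n$ exceeds $\veps\min\{y,n\}$ is $o(e^{-I_n})$. Suppose that this does not happen and that $S_n-n\mu>y$. Then the index $k\leq n$ of the epoch containing time $n$ satisfies
\begin{equation}
\label{event}
\sum_{i\leq k}\sigma_i\leq T\qquad\mbox{and}\qquad\sum_{i\leq k}\xi_i>y'.
\end{equation}

For $0<w<y'$ let $\lambda_w=\min\{J(w)/w,\,(y'-w)/(vT)\}$. We claim that
\begin{equation}
\label{lam}
J(w)+\lambda_w(y'-w)-\lambda_w^2vT/2\geq I'.
\end{equation}
This is immediate if $\lambda_w=(y'-w)/(vT)$. If $\lambda_w=J(w)/w$, then $u=y'-\lambda_wvT\geq w$, so $J(u)\leq\lambda_wu$. The left-hand side of \eqref{lam} then equals
\begin{equation}
\label{lam2}
\lambda_wy'-\frac{\lambda_w^2vT}2=\lambda_wu+\frac{(y'-u)^2}{2vT}\geq I'.
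\end{equation}

Let $w_n=(\log n)^3$. For large $n$ we have $w_n<y'$, and $\lambda_w\leq\lambda_0$ whenever $w\geq w_n$. We split \eqref{event} according to the value of $\max_{i\leq k}W_i$.

If the maximum is at most $w_n$, apply Lemma~\ref{trunc} with $w=w_n$, $\lambda=\lambda_{w_n}$, and $z=y'$. Either \eqref{lam2} holds, or
\[
\lambda y'-\lambda^2vT/2\geq(y'-w_n)^2/(2vT)\geq(1-o(1))I'.
\]
So this case has probability at most $e^{-(1-o(1))I'/c}$.

Suppose that the maximum equals $w>w_n$ and is attained at an index $j\leq n$. Delete epoch $j$. The remaining epochs are i.i.d. and independent of $W_j$, and they satisfy \eqref{event} with $y'-w$ in place of $y'$. If $w<y'$, Lemma~\ref{trunc} and \eqref{lam} bound the probability of this case by $P(W_1=w)e^{(J(w)-I')/c}$. The same bound is trivial if $w\geq y'$, because then $J(w)\geq I'$. Summing over $j$ and $w$ gives at most
\[
e^{-I'/c}\,n\,E\bigl[e^{J(W_1)/c};W_1>w_n\bigr]=o(e^{-I'/c}).
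\]
Here we used \eqref{mom} and the fact that $J(w_n)/\log n\to\infty$. Altogether,
\[
\log P(S_n-n\mu>y)\leq-(c^{-4}-o(1))I_n.
\]

{\em Lower bound.} The right-hand side of \eqref{model} is non-decreasing in $X_{n-1}$. Restarting the process from zero at time $r$ therefore shows that
\begin{equation}
\label{superadd}
P(S_{r+m}>z+z')\geq P(S_r>z)\,P(S_m>z').
\end{equation}

Suppose that $z/\sqrt m\to\infty$ and $z=o(m)$. Fix $M>0$, and divide $\{1,\ldots,m\}$ into $k=\lceil z^2/(M^2vm)\rceil$ blocks whose lengths differ by at most one. Both $k$ and the lengths tend to infinity. By the central limit theorem, $P(S_l-l\mu>z/k)\to P(\mathcal N>M)$ for either block length $l$, where $\mathcal N$ is standard normal. Applying \eqref{superadd} and then letting $M\to\infty$, we obtain
\begin{equation}
\label{mdp}
\log P(S_m-m\mu>z)\geq-(1+o(1))\,z^2/(2vm).
\end{equation}

Let $u$ attain the minimum in $I_n$, and put $u'=cu+I_n$. Then $u'\to\infty$ and $J(u')\leq cJ(u)+o(I_n)$. Let $r=\lceil2J(u')/K_2\rceil$. By Theorem~\ref{main} and \eqref{sigma},
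\[
P(S_r>u')\geq P(W_1>u')-P(\sigma_1>r)=e^{-(1+o(1))J(u')}.
\]
We have $r=o(n)$ and $r=o(u')$, so $u'-r\mu\geq u$ for large $n$.

Take $m=n-r$ and $z=y-u+\sqrt n\,I_n^{1/4}$. Then \eqref{mdp} applies, and $z^2/(2vm)=(y-u)^2/(2vn)+o(I_n)$. Since $u'+m\mu+z\geq n\mu+y$, inequality \eqref{superadd} yields
\[
\log P(S_n-n\mu>y)\geq-(c+o(1))I_n.
\]
Letting $c\downarrow1$ in the two bounds proves the first claim of the theorem.

Finally, if $y=nx$, the minimizer satisfies $(y-u)^2\leq2vnJ(y)=o(n^2)$. Hence $u\sim y$ and $I_n\sim J(nx)$. \qed

\subsection{Proof of Corollaries~\ref{beta} and~\ref{power}}
The evaluations of $J$ in this subsection do not use (A3).

\begin{proof}[Proof of Corollary~\ref{beta}]
In case (i), $g(x)\to-\log P(\phi_1=1)$. In case (ii), $g(x)\sim b\log x$, because for $x>1$ and every $\theta\in(0,1)$,
\[
(1-1/x)^xP(\phi_1>1-1/x)\leq E[\phi_1^x]\leq P(\phi_1>1-x^{-\theta})+e^{-x^{1-\theta}}.
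\]
Since $\Psi(u)=\int_0^u\psi$, the ratio $\Psi(u)/u$ is positive and non-decreasing, and $\Psi(cu)\leq c^2\Psi(u)$.

Fix $\theta\in(0,1)$ and $\delta>0$. For small $s$, the region $R(s)$ lies in $\{x<s^{-1/\theta}\}$. It contains all points with $p>\delta$, $x>s^{-\theta}/a(\delta)$, and $\Lambda(p)+sx<g(s^{-\theta})$. With $u=g(s^{-\theta})-s^{1-\theta}/a(\delta)$, it follows that
\[
\Psi(u)-\delta u\leq sA(s)\leq\Psi\bigl(g(s^{-1/\theta})\bigr).
\]
Letting $s\to0$, and then $\theta\uparrow1$ and $\delta\downarrow0$, gives $A(s)\sim\Psi(g(1/s))/s$.

Put $s^*=\sqrt{\Psi(g_t)/t}=t^{-1/2+o(1)}$. Uniformly in $z\in[1/3,3]$,
\[
zs^*t+A(zs^*)\sim(z+1/z)\,s^*t.
\]
For all other $z>0$, the left-hand side is at least $(3-o(1))s^*t$, because $A$ is non-increasing. Hence $J(t)\sim2s^*t$.

The same estimates show that for each small $\veps>0$ there is $\veps'>0$ such that, for large $t$,
\[
st+A(s)\geq(1+\veps')J(t)\qquad\mbox{whenever }|s/s^*-1|\geq\veps.
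\]
Use \eqref{joint} with $c<1+\veps$ and $c^5<1+\veps'$. In view of Theorem~\ref{main} and \eqref{sigma}, the conditional probability, given $W_1>t$, that $H_1>m_0$ and $|r_{H_1}/s^*-1|<\veps$ tends to one. Thus $G(a(\gamma)H_1)/(H_1s^*)\to1$ in conditional probability. This forces $H_1=t^{1/2+o(1)}$. Therefore $G(a(\gamma)H_1)\sim g_t$ and $H_1\sim g_t/s^*=h_t$, again in conditional probability.
\end{proof}
In the three cases of \eqref{table}, $\Psi(u)$ is asymptotic to $u\log u$, $\gamma u$, and $u^2/(2\bar z)$, respectively. This gives the formulas stated there.

\begin{proof}[Proof of Corollary~\ref{power}]
Write $s=bh^{\theta-1}$, so that $h\to\infty$ as $s\to0$. After the substitution $x=hz$, the region $R(s)$ is described by
\[
\frac{\Lambda(p)}{bh^\theta}+z<\frac{g(a(p)hz)}{bh^\theta}.
\]
Substitute also $p=w$ in case (a), $p=w\log h$ in case (b), and $p=wbh^\theta/\bar z$ in case (c). The regions then stay in a fixed bounded part of the $(z,w)$ quadrant. Their indicators converge almost everywhere to the indicators of, respectively,
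\[
\{w<\gamma,\ z<a(w)^{\theta/(1-\theta)}\},\qquad\{w<\theta,\ z<1\},\qquad\{w+z<z^\theta\}.
\]
Hence $A(s)$ is asymptotic to, respectively,
\[
\kappa h,\qquad\theta h\log h,\qquad\frac{b(1-\theta)}{2\bar z(1+\theta)}\,h^{1+\theta}.
\]
By \eqref{Jsize}, only small values of $s$ matter in \eqref{J}. Adding $bth^{\theta-1}$ and minimizing over $h$ gives the three formulas.
\end{proof}

\section*{Appendix: Proof of the complementary propositions}
\subsection*{Proof of Proposition~\ref{counter}}
Let $\phi_1$ be uniform on $[0,1]$. We will choose integers $2=z_1<z_2<\cdots$, put $P(Z_1=z_j)=e^{-z_j}$, and give the remaining mass to $1$. Whatever the choice, $\gamma=1$, and so $J(t)\sim\sqrt{2t\log t}$.

Suppose that $z_1,\ldots,z_k$ have been chosen. Let $W_1^{(k)}$ be defined as $W_1$, but with every innovation larger than $z_k$ replaced by $1$. Its law depends only on $z_1,\ldots,z_k$. By Theorem~\ref{main} and the last line of \eqref{table}, there is an integer $t>z_k$ with
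\[
P\bigl(W_1^{(k)}>t\bigr)\leq e^{-k\sqrt{t\log t}}.
\]
Set $z_{k+1}=t$. Since $X_i\geq1$ for $i\geq1$, the event $\{W_1>t\}$ is determined by the first $t+1$ steps. Therefore
\[
P(W_1>t)\leq P\bigl(W_1^{(k)}>t\bigr)+(t+1)P(Z_1\geq t)\leq e^{-k\sqrt{t\log t}}+2(t+1)e^{-t}.
\]
Hence $\log P(W_1>z_k)/J(z_k)\to-\infty$. \qed

\subsection*{Proof of Proposition~\ref{compare}}
{\bf (a)} By monotonicity and scaling, we may assume that $Z_n\equiv1$. Then $Y_k^2\leq\phi_kY_{k-1}^2+2Y_k$. Summation gives
\[
\sum_{k=1}^n(1-\phi_{k+1})Y_k^2\leq2\sum_{k=1}^nY_k.
\]
By the Cauchy--Schwarz inequality, $\sum_{k=1}^nY_k\leq2\sum_{k=1}^n(1-\phi_{k+1})^{-1}$. The claim follows from Chernoff's bound.

\medskip\noindent
{\bf (b)} Let $T_k$ be the number of generations spent in the system by one immigrant who arrives at time $k$. Then $P(T_k>j)=(E[\phi_1])^j$. The sum $S_n$ is at most the total lifetime of all immigrants who arrive by time $n$, and these lifetimes are independent given $\Phi$. Since $Z_k$ is Poisson, for small $\lambda>0$ the ergodic theorem gives, almost surely,
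\[
\frac1n\log E_\Phi\bigl[e^{\lambda S_n}\bigr]\leq\frac{E[Z_1]}n\sum_{k=1}^n\bigl(E_\Phi[e^{\lambda T_k}]-1\bigr)\longrightarrow E[Z_1]\bigl(E[e^{\lambda T_1}]-1\bigr).
\]
The limit equals $\mu\lambda+O(\lambda^2)$, which is less than $(\mu+x)\lambda$ for small $\lambda$. Chebyshev's inequality completes the proof. \qed

\begin{thebibliography}{99}
\bibitem{asm} S.~Asmussen, \emph{Applied Probability and Queues}, 2nd ed., Springer, 2003.
\bibitem{am} M.~Assaf and B.~Meerson, \emph{WKB theory of large deviations in stochastic populations}, J. Phys. A \textbf{50} (2017), 263001.
\bibitem{bk} B.~Basrak and P.~Kevei, \emph{Limit theorems for branching processes with immigration in a random environment}, arXiv:2002.00634.
\bibitem{bbrz} M.~Bazhba, J.~Blanchet, C.-H.~Rhee, and B.~Zwart, \emph{Sample-path large deviations for unbounded additive functionals of the reflected random walk}, arXiv preprint, 2020.
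\bibitem{bklp} F.~Brosset, T.~Klein, A.~Lagnoux, and P.~Petit, \emph{Large deviations at the transition for sums of Weibull-like random variables}, S\'eminaire de Probabilit\'es LI, Springer, 2022.
\bibitem{bd} D.~Buraczewski and P.~Dyszewski, \emph{Precise large deviations for random walk in random environment}, arXiv:1710.01075.
\bibitem{dpz} A.~Dembo, Y.~Peres, and O.~Zeitouni, \emph{Tail estimates for one-dimensional random walk in random environment}, Comm. Math. Phys. \textbf{181} (1996), 667--683.
\bibitem{dm} K.~R.~Duffy and S.~P.~Meyn, \emph{Large deviation asymptotics for busy periods}, Stoch. Syst. \textbf{4} (2014), 300--319.
\bibitem{fw} M.~I.~Freidlin and A.~D.~Wentzell, \emph{Random Perturbations of Dynamical Systems}, 3rd ed., Springer, 2012.
\bibitem{gh} J.~Guo and W.~Hong, \emph{Precise large deviations for the total population of heavy-tailed subcritical branching process with immigration}, arXiv:2405.04073.
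\bibitem{kks} H.~Kesten, M.~V.~Kozlov, and F.~Spitzer, \emph{A limit law for random walk in a random environment}, Compositio Math. \textbf{30} (1975), 145--168.
\bibitem{kevei} P.~Kevei, \emph{Branching processes with immigration in a random environment -- the Grincevi\v{c}ius--Grey setup}, arXiv:2401.03842.
\bibitem{nagaev} A.~V.~Nagaev, \emph{Integral limit theorems taking large deviations into account when Cram\'er's condition does not hold. I, II}, Theory Probab. Appl. \textbf{14} (1969), 51--64, 193--208.
\bibitem{ppz} A.~Pisztora, T.~Povel, and O.~Zeitouni, \emph{Precise large deviation estimates for a one-dimensional random walk in a random environment}, Probab. Theory Related Fields \textbf{113} (1999), 191--219.
\bibitem{rz} A.~Roitershtein and Z.~Zhong, \emph{On random coefficient INAR(1) processes}, Sci. China Math. \textbf{56} (2013), 177--200; arXiv:1204.3316.
\bibitem{ywc} S.~Yu, D.~Wang, and X.~Chen, \emph{Large and moderate deviations for the total population arising from a sub-critical Galton--Watson process with immigration}, J. Theoret. Probab. \textbf{31} (2018), 41--67.
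\bibitem{zbd} H.~Zheng, I.~V.~Basawa, and S.~Datta, \emph{First-order random coefficient integer-valued autoregressive processes}, J. Statist. Plann. Inference \textbf{137} (2007), 212--229.
\end{thebibliography}
\end{document}
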